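# A direct proof of the $\chi^2$-pivot in high-dimensional regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van de Geer and Stucky de-sparsify a group of regression coefficients with the multivariate square-root Lasso. Their main theorem says that the normalized estimation error is standard normal, up to a remainder controlled by the $\ell_1$-error of the initial estimator. We prove this theorem, with the same assumptions and constant, by one chain of inequalities. The nuclear norm is bounded by a sum of Euclidean lengths, and the minimizer is compared with a rank-one perturbation of itself. No auxiliary covariance parameter, matrix derivative, sub-differential or dual norm is needed. The argument also covers structured penalties. In addition, we give a short proof of the accompanying bound for the estimated noise level, under a weaker condition.

## 1 Introduction

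Consider the linear model $Y=X\beta^0+\epsilon$, with a fixed $n\times p$ design $X$ and $p>n$. A set $J\subset\{1,\dots,p\}$ of size $q$ is given, and one wants a confidence set for the coefficients $\beta^0_J$.

For $q=1$, bias-corrected Lasso estimators were developed by Zhang and Zhang [2014], Javanmard and Montanari [2014] and van de Geer et al. [2014]. Groups are treated by Mitra and Zhang [2016] and by van de Geer and Stucky [2016]. The latter regress $X_J$ on the other columns using nuclear norm loss. From the residuals they build an estimator $\hat b_J$ and a matrix $M$ such that $M(\hat b_J-\beta^0_J)/\sigma_0$ is approximately standard normal, where $\sigma_0$ is the noise level. This is their main result, restated below as Theorem 1.

The proofs known to us pass through the Karush-Kuhn-Tucker (KKT) conditions of the nuclear norm regression. Van de Geer and Stucky [2016, Lemma 1] derive these by rewriting the regression as a joint minimization over a coefficient matrix and a positive definite matrix; see also van de Geer [2016, Section 3.8]. Stucky and van de Geer [2018] use sub-differentials of matrix norms, for which they refer to Watson [1992]. Optimality conditions for this loss are further studied by Massias et al. [2020] and Molstad [2022].

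We bound the remainder directly. The error of the initial estimator, multiplied by a small number $t$, is added to one column of the fitted coefficient matrix. This cannot lower the objective function. To exploit that, one only needs an *upper* bound for the perturbed nuclear norm, and a sum of $q$ Euclidean lengths provides one. The terms of order $t$ then give the remainder bound exactly.

Sections 2 and 3 contain the definitions and the main result. Section 4 treats the initial estimator, which matters for studentizing but plays no part in the proof of Theorem 1. Section 5 covers other penalties. Section 6 compares the arguments, and Section 7 contains the proofs.

### 1.1 Notation

For $v\in\mathbb R^n$ put $\|v\|_n:=\|v\|_2/\sqrt n$. The subscripts $J$ and $-J$ select the coordinates of a vector, or the columns of $X$, inside and outside $J$. The support of $\beta$ is $S_\beta$, and $e_1,\dots,e_q$ is the standard basis of $\mathbb R^q$. For a matrix $A$,
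$$\|A\|_{\rm nuclear}:={\rm trace}\bigl((A^TA)^{1/2}\bigr),\qquad \|A\|_1:=\sum_{k,j}|A_{k,j}|.$$

## 2 The square-root Lasso and the nuclear norm

For $\lambda_0>0$, the square-root Lasso of Belloni et al. [2011] is
$$\hat\beta\in\arg\min_{\beta\in\mathbb R^p}\bigl\{\|Y-X\beta\|_n+\lambda_0\|\beta\|_1\bigr\}.\tag{1}$$
For a fixed $\lambda>0$, its multivariate version for regressing $X_J$ on $X_{-J}$ is
$$\hat\Gamma_J\in\arg\min_{\Gamma\in\mathbb R^{(p-q)\times q}}\bigl\{\|X_J-X_{-J}\Gamma\|_{\rm nuclear}/\sqrt n+\lambda\|\Gamma\|_1\bigr\}.\tag{2}$$
Problem (2) does not involve $Y$, and we fix any one of its solutions.

We use the following classical inequality. Its one-line proof is included in Section 7.

**Lemma 1.** *For any $n\times q$ matrix $A$ and any orthonormal basis $v_1,\dots,v_q$ of $\mathbb R^q$,*
$$\|A\|_{\rm nuclear}\le\sum_{k=1}^q\|Av_k\|_2 .$$

## 3 Confidence sets for $\beta^0_J$

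### 3.1 The construction

The construction is that of van de Geer and Stucky [2016]. Write
$$E:=X_J-X_{-J}\hat\Gamma_J,\qquad \hat T_J:=E^TE/n,\qquad \tilde T_J:=E^TX_J/n .$$
As in that paper, $\hat T_J$ is assumed to be non-singular. The normalization matrix is $M:=\sqrt n\,\hat T_J^{-1/2}\tilde T_J$.

**Definition 1.** Given an initial estimator $\hat\beta$, the de-sparsified estimator is
$$\hat b_J:=\hat\beta_J+\tilde T_J^{-1}E^T(Y-X\hat\beta)/n .$$
Its normalized version is
$$M\hat b_J=M\hat\beta_J+\hat T_J^{-1/2}E^T(Y-X\hat\beta)/\sqrt n .\tag{3}$$

When $\tilde T_J$ is singular, (3) serves as the definition of $M\hat b_J$, and $M(\hat b_J-\beta_J^0)$ means $M\hat b_J-M\beta_J^0$.

### 3.2 The main result

**Theorem 1** (van de Geer and Stucky [2016, Theorem 1]). *Let $\epsilon\sim\mathcal N_n(0,\sigma_0^2I)$, and let $\hat\beta$ be the square-root Lasso or any other initial estimator. Then*
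$$M(\hat b_J-\beta^0_J)/\sigma_0=\mathcal N_q(0,I)+{\rm rem},\qquad \|{\rm rem}\|_\infty\le\sqrt n\,\lambda\,\|\hat\beta_{-J}-\beta^0_{-J}\|_1/\sigma_0 .$$

To obtain confidence sets from this, one needs a consistent estimator of $\sigma_0$ and a bound for $\|\hat\beta-\beta^0\|_1$. The next section supplies both.

## 4 Theory for the initial estimator

Let $\hat\beta$ be given by (1), and put $\hat\epsilon:=Y-X\hat\beta$ and $\hat\sigma:=\|\hat\epsilon\|_n$. For constants $R>0$ and $\underline\sigma>0$, consider the event
$$\mathcal T:=\bigl\{\|X^T\epsilon\|_\infty/n\le R\|\epsilon\|_n,\ \ \|\epsilon\|_n\ge\underline\sigma\bigr\}.$$

### 4.1 Bounds for $\hat\sigma$

**Lemma 2.** *Suppose that for some $0<\eta<1$,*
$$\lambda_0(1-\eta)\ge R,\qquad \lambda_0\|\beta^0\|_1/\underline\sigma\le\eta^2/2 .\tag{4}$$
*Then $\bigl|\hat\sigma/\|\epsilon\|_n-1\bigr|\le\eta$ on $\mathcal T$.*

Lemma 3 of van de Geer and Stucky [2016] has the same conclusion, with $c_\eta:=2(\sqrt{1+\eta^2/4}-1)$ in place of $\eta^2/2$. Since $c_\eta\le\eta^2/4$, it follows from Lemma 2. This also repairs a step in the arXiv version of their proof, which bounds $(c_\eta+2)^2-4$ by $\eta^2/4$ although it equals $\eta^2$. For earlier bounds on $\hat\sigma$, see Sun and Zhang [2012].

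### 4.2 The oracle inequality

The compatibility constant of van de Geer [2007] is
$$\hat\phi^2(L,S):=\min\bigl\{|S|\,\|X\beta\|_n^2:\ \|\beta_S\|_1=1,\ \|\beta_{-S}\|_1\le L\bigr\}.$$
We read $|S|/\hat\phi^2(L,S)$ as $0$ if $S$ is empty, and as $\infty$ if the denominator vanishes. The next statement is Theorem 2 of van de Geer and Stucky [2016], under the weaker condition (4).

**Theorem 2.** *Assume (4) and $\underline\lambda:=\lambda_0(1-\eta)-R>0$. For $0\le\delta<1$ put*
$$\bar\lambda:=\lambda_0(1+\eta)+R+\delta\underline\lambda,\qquad L:=\frac{\bar\lambda}{(1-\delta)\underline\lambda}.$$
*On $\mathcal T$, for every $\beta\in\mathbb R^p$,*
$$\begin{aligned}
&2\delta\underline\lambda\|\hat\beta-\beta^0\|_1\|\epsilon\|_n+\|X(\hat\beta-\beta^0)\|_n^2\\
&\qquad\le 2\delta\underline\lambda\|\beta-\beta^0\|_1\|\epsilon\|_n+\|X(\beta-\beta^0)\|_n^2+\frac{\bar\lambda^2|S_\beta|\,\|\epsilon\|_n^2}{\hat\phi^2(L,S_\beta)} .
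\end{aligned}$$

**Asymptotics.** Let $n\to\infty$ with $q$ fixed, $\epsilon\sim\mathcal N_n(0,\sigma_0^2I)$ and $\|X_j\|_n=1$ for all $j$. Take $R=2\sqrt{\log p/n}$, $\lambda_0=3R$ and $\underline\sigma^2=3\sigma_0^2/4$. The union bound gives $\mathbb P(\|X^T\epsilon\|_\infty/n>R\underline\sigma)\le2p^{-1/2}$, and $\|\epsilon\|_n/\sigma_0\to1$ in probability. Hence $\mathbb P(\mathcal T)\to1$. With $S_0:=S_{\beta^0}$, suppose that
$$\lambda_0\|\beta^0\|_1/\sigma_0\to0,\qquad \lambda\sqrt{\log p}\;|S_0|/\hat\phi^2(6,S_0)\to0 .$$
Lemma 2 eventually applies for each fixed $\eta\le2/3$, so $\hat\sigma/\sigma_0\to1$ in probability. Theorem 2 with $\beta=\beta^0$, $\eta=1/3$ and $\delta=1/7$ has $L=6$, and shows that the remainder in Theorem 1 tends to zero in probability. Therefore $\|M(\hat b_J-\beta^0_J)\|_2^2/\hat\sigma^2$ converges in distribution to $\chi^2_q$.

## 5 Structured sparsity

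The proof of Theorem 1 uses only the triangle inequality and homogeneity of the penalty. It therefore gives more.

**Theorem 3.** *Let $P$ be a semi-norm on the $(p-q)\times q$ matrices, and let $\hat\Gamma_J$ solve (2) with $P(\Gamma)$ in place of $\|\Gamma\|_1$. Keep the other definitions and assumptions of Section 3. Then the decomposition in Theorem 1 holds, with*
$$|a^T{\rm rem}|\le\sqrt n\,\lambda\,P\bigl((\hat\beta_{-J}-\beta^0_{-J})a^T\bigr)/\sigma_0\qquad\text{for all }a\in\mathbb R^q .$$

For $P(\Gamma)=\sum_j\Omega(\Gamma e_j)$, with $\Omega$ a norm, the choice $a=e_j$ gives
$$\|{\rm rem}\|_\infty\le\sqrt n\,\lambda\,\Omega(\hat\beta_{-J}-\beta^0_{-J})/\sigma_0 .$$
This is Theorem 3 of van de Geer and Stucky [2016].

If $P(\Gamma)$ is the sum of the Euclidean lengths of the rows of $\Gamma$, then $P(da^T)=\|d\|_1\|a\|_2$. The bound of Theorem 1 then holds for $\|{\rm rem}\|_2$, whatever the group size. Van de Geer and Stucky anticipate a result of this kind in their discussion of Mitra and Zhang [2016].

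## 6 Discussion

The split into a Gaussian term and a remainder, equation (5) below, is the usual de-sparsifying identity and is the same as in the original proof. The simplification lies in bounding the remainder. The original argument takes four steps:

1. It represents the nuclear norm as a minimum over positive definite matrices.
2. It solves that inner problem by reparametrization and matrix differentiation.
3. It applies sub-differential calculus to the resulting weighted Lasso.
4. It combines the KKT conditions with the dual norm inequality.

The first two steps can be traded for the known description of the sub-differential of the nuclear norm [Watson, 1992], which moves that work into the cited result.

Here display (6) replaces all four steps. It uses the spectral theorem, the Cauchy-Schwarz and triangle inequalities, and the expansion of a scalar square root. Neither convexity nor differentiability of the nuclear norm is used.

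The argument is still one of first-order optimality, and the matrix $U$ below is the known gradient of the nuclear norm at $E$. There is no need to prove this, because a minimizer of a function also minimizes any upper bound that touches the function there. Nor do we derive the sign conditions in the KKT system, which Theorem 1 does not require.

## 7 Proofs

### 7.1 Proof of the inequality in Section 2

**Proof of Lemma 1.** With $K:=(A^TA)^{1/2}$, the Cauchy-Schwarz inequality gives
$${\rm trace}(K)=\sum_kv_k^TKv_k\le\sum_k\|Kv_k\|_2=\sum_k\|Av_k\|_2 .\qquad\square$$

### 7.2 Proof of the main result in Subsection 3.2

**Proof of Theorem 1.** Put
$$U:=E(E^TE)^{-1/2},\qquad d:=\beta^0_{-J}-\hat\beta_{-J},\qquad w:=X_{-J}d .$$
Then $U^TU=I$ and $M=U^TX_J$, so (3) gives
$$M(\hat b_J-\beta^0_J)=U^T\bigl(X_J(\hat\beta_J-\beta^0_J)+Y-X\hat\beta\bigr)=U^T\epsilon+U^Tw .\tag{5}$$
As $U$ is non-random, $U^T\epsilon/\sigma_0\sim\mathcal N_q(0,I)$. It remains to bound ${\rm rem}:=U^Tw/\sigma_0$, for each realization of $d$.

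Let $v_1,\dots,v_q$ be an orthonormal eigenbasis of $(E^TE)^{1/2}$, with eigenvalues $s_k>0$. Then $\sum_ks_k=\|E\|_{\rm nuclear}$ and $Ev_k=s_kUv_k$, where $Uv_k$ is a unit vector.

Fix $j$ and compare $\hat\Gamma_J$ with $\hat\Gamma_J+t\,de_j^T$ for real $t$. The residual becomes $E-t\,we_j^T$, and the $\ell_1$-norm grows by at most $|t|\,\|d\|_1$. By minimality in (2) and Lemma 1, as $t\to0$,
$$\begin{aligned}
\|E\|_{\rm nuclear}-\sqrt n\,\lambda|t|\,\|d\|_1
&\le\|E-t\,we_j^T\|_{\rm nuclear}\\
&\le\sum_k\bigl\|s_kUv_k-t\,(v_k^Te_j)\,w\bigr\|_2\\
&=\sum_k\bigl(s_k-t\,w^TUv_kv_k^Te_j\bigr)+O(t^2)\\
&=\|E\|_{\rm nuclear}-t\,w^TUe_j+O(t^2).
\end{aligned}\tag{6}$$
The third line uses, for $s>0$ and a unit vector $u$,
$$\|su-ty\|_2=\bigl(s^2-2st\,y^Tu+t^2\|y\|_2^2\bigr)^{1/2}=s-t\,y^Tu+O(t^2),$$
and the fourth uses $\sum_kv_kv_k^T=I$. Cancel $\|E\|_{\rm nuclear}$, divide by $|t|$, and let $t\to0$ from each side. This gives $|(U^Tw)_j|\le\sqrt n\,\lambda\|d\|_1$. $\square$

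### 7.3 Proofs of the results for the initial estimator in Section 4

**Proof of Lemma 2.** Put $D:=\|\epsilon\|_n-\hat\sigma$ and $b:=\lambda_0\|\beta^0\|_1$. Comparing $\hat\beta$ with $\beta^0$ in (1) gives $0\le\lambda_0\|\hat\beta\|_1\le D+b$. By Cauchy-Schwarz and $\epsilon-\hat\epsilon=X(\hat\beta-\beta^0)$, on $\mathcal T$,
$$D\le\frac{\epsilon^T(\epsilon-\hat\epsilon)}{n\|\epsilon\|_n}\le R\|\hat\beta-\beta^0\|_1\le(1-\eta)(D+2b).$$
(The first two steps are the convexity bound used by Belloni et al. [2011].) Hence $-b\le D\le2b/\eta$. Since $b\le\eta^2\|\epsilon\|_n/2$, we get $|D|\le\eta\|\epsilon\|_n$. $\square$

**Proof of Theorem 2.** We condense the argument of van de Geer and Stucky [2016], which builds on Koltchinskii et al. [2011]. Put $h:=\hat\beta-\beta$ and $S:=S_\beta$. By Lemma 2, $\hat\sigma>0$. Compare $\hat\beta$ with $(1-t)\hat\beta+t\beta$ in (1), use convexity of the penalty, and let $t\downarrow0$. This gives
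$$-\hat\epsilon^TXh/n\le\lambda_0\hat\sigma\bigl(\|\beta\|_1-\|\hat\beta\|_1\bigr)\le\lambda_0\hat\sigma\bigl(\|h_S\|_1-\|h_{-S}\|_1\bigr).$$
Add the inequality $\epsilon^TXh/n\le R\|\epsilon\|_n\|h\|_1$ and apply Lemma 2. With $G:=(\epsilon-\hat\epsilon)^TXh/n$, we obtain
$$G+\delta\underline\lambda\|\epsilon\|_n\|h\|_1\le\bar\lambda\|\epsilon\|_n\bigl(\|h_S\|_1-\|h_{-S}\|_1/L\bigr)\le\frac{\bar\lambda^2|S|\,\|\epsilon\|_n^2}{2\hat\phi^2(L,S)}+\frac{\|Xh\|_n^2}{2}.$$
The last step is trivial if the bracket is not positive. Otherwise $\|h_S\|_1\le\sqrt{|S|}\,\|Xh\|_n/\hat\phi(L,S)$, and we use $xy\le(x^2+y^2)/2$. To finish, substitute
$$2G=\|X(\hat\beta-\beta^0)\|_n^2+\|Xh\|_n^2-\|X(\beta-\beta^0)\|_n^2$$
and use $\|h\|_1\ge\|\hat\beta-\beta^0\|_1-\|\beta-\beta^0\|_1$. $\square$

### 7.4 Proof of the extension in Section 5

**Proof of Theorem 3.** Identity (5) is unchanged. Passing from $\hat\Gamma_J$ to $\hat\Gamma_J+t\,da^T$ increases $P$ by at most $|t|\,P(da^T)$. So (6) holds with $a$ in place of $e_j$ and $P(da^T)$ in place of $\|d\|_1$. Letting $t\to0$ from each side gives $|w^TUa|\le\sqrt n\,\lambda P(da^T)$. $\square$

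## References

A. Belloni, V. Chernozhukov and L. Wang. Square-root lasso: pivotal recovery of sparse signals via conic programming. *Biometrika* 98, 2011.

A. Javanmard and A. Montanari. Confidence intervals and hypothesis testing for high-dimensional regression. *Journal of Machine Learning Research* 15, 2014.

V. Koltchinskii, K. Lounici and A. B. Tsybakov. Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. *Annals of Statistics* 39, 2011.

M. Massias, Q. Bertrand, A. Gramfort and J. Salmon. Support recovery and sup-norm convergence rates for sparse pivotal estimation. *AISTATS*, 2020. arXiv:2001.05401.

R. Mitra and C.-H. Zhang. The benefit of group sparsity in group inference with de-biased scaled group Lasso. *Electronic Journal of Statistics* 10, 2016. arXiv:1412.4170.

A. J. Molstad. New insights for the multivariate square-root lasso. *Journal of Machine Learning Research* 23, 2022. arXiv:1909.05041.

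B. Stucky and S. van de Geer. Asymptotic confidence regions for high-dimensional structured sparsity. *IEEE Transactions on Signal Processing* 66, 2018. arXiv:1706.09231.

T. Sun and C.-H. Zhang. Scaled sparse linear regression. *Biometrika* 99, 2012.

S. van de Geer. The deterministic Lasso. *JSM Proceedings*, 2007.

S. van de Geer. *Estimation and Testing under Sparsity*. Lecture Notes in Mathematics 2159, Springer, 2016.

S. van de Geer, P. Bühlmann, Y. Ritov and R. Dezeure. On asymptotically optimal confidence regions and tests for high-dimensional models. *Annals of Statistics* 42, 2014.

S. van de Geer and B. Stucky. $\chi^2$-confidence sets in high-dimensional regression. In *Statistical Analysis for High-Dimensional Data*, Springer, 2016. Results are numbered as in arXiv:1502.07131.

G. A. Watson. Characterization of the subdifferential of some matrix norms. *Linear Algebra and its Applications* 170, 1992.

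C.-H. Zhang and S. S. Zhang. Confidence intervals for low dimensional parameters in high dimensional linear models. *Journal of the Royal Statistical Society, Series B* 76, 2014.
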